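\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hf}{\widehat f}
\newcommand{\hF}{\widehat F}
\newcommand{\hp}{\widehat\phi}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Frequentist Coverage of Martingale Posterior Distributions\\ for Log-concave Density Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A martingale posterior for a log-concave density is obtained by repeatedly drawing a point from the nonparametric maximum likelihood estimate and refitting. We study whether its credible intervals cover the truth. Near a fixed point, we show that the whole infinite sequence of refits converges to a nonlinear flow of concave functions driven by a Brownian sheet. From this limit we prove that credible intervals for the mode and for the derivative of the density have asymptotic coverage at least their credibility, at every level. They need no tuning or recalibration, and they adapt to the unknown order of flatness of the log-density. The guarantee also holds for the value of the density at all sufficiently high levels, and at every level after a shift of the quantiles that depends only on the order of flatness. At high levels the intervals are strictly conservative. For the distribution function we prove a Bernstein--von Mises theorem, so that coverage is exact.
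\end{abstract}

\section{Introduction}

This paper concerns the frequentist validity of the martingale posterior for a log-concave density. Given data $X_{1:N}$, Cui and Walker \cite{CW} draw $X_{N+1}$ from the nonparametric maximum likelihood estimate (NPMLE), refit to $X_{1:N+1}$, and continue indefinitely. Following \cite{FHW}, they regard the limit as one posterior sample. Unlike the Bayesian method of \cite{MRS}, this needs neither a prior nor Markov chain Monte Carlo. They prove convergence under a compactness assumption and display the samples as a band around the NPMLE. They do not determine whether that band can be trusted to contain the true density.

There are reasons for doubt. Each refit shrinks the empirical distribution in the convex order, so the scheme has a drift, and this drift acts infinitely often. The error of the NPMLE at a point has a nonstandard limit governed by the curvature of the true log-density \cite{GJW,BRW}, whereas the new points come from piecewise log-linear densities. For monotone densities, bootstrapping from the NPMLE is inconsistent \cite{SBW}. Existing theory for martingale posteriors includes a parametric Bernstein--von Mises theorem \cite{FY1}, contraction rates for quantile and score-based updates \cite{FY2,BW}, and a study of calibration for general predictive schemes \cite{FW}. Repeated maximum likelihood on accumulated samples is analysed in \cite{BaSh} for regular parametric models. These results do not cover the present algorithm.

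Our aim is to find the local limit of the posterior and to use it to establish coverage. Let the data be independent with log-concave density $f_0=\exp\phi_0$. Suppose that, at an interior point $x_0$ of $\{f_0>0\}$,
\begin{equation}\label{eq:A}
\phi_0(x_0+v)=\phi_0(x_0)+c_0v-\kappa|v|^\gamma+o(|v|^\gamma)\qquad(v\to0)
\end{equation}
for some $c_0\in\R$, $\kappa>0$ and $\gamma>1$. The usual condition $\phi_0''(x_0)<0$ gives $\gamma=2$. Let $I_N(\alpha)$ be the equal-tailed $1-\alpha$ credible interval for a functional $\theta$. The main result, Theorem~\ref{thm:cover}, shows that
\begin{equation}\label{eq:main}
\liminf_{N\to\infty}P\{\theta(f_0)\in I_N(\alpha)\}\ge1-\alpha
\end{equation}
for \emph{every} $\alpha\in(0,1)$ when $\theta$ is the derivative at $x_0$, and also when $\theta$ is the mode and $c_0=0$. For these functionals and for the value $f(x_0)$, the limiting error probability is at most $\alpha^{1+\zeta}$ for small $\alpha$, with $\zeta>0$. The limiting coverage depends on $f_0$ and $x_0$ only through $\gamma$.

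The closest Bayesian results concern projection-type posteriors under monotonicity \cite{CG,WG}. There the limiting coverage is expressed through Gaussian processes, and is found by simulation to exceed the credibility. Here \eqref{eq:main} is proved. On the frequentist side, Doss and Wellner \cite{DW2} give likelihood ratio intervals for the mode when $\gamma=2$. Deng, Han and Sen \cite{DHS} construct pivots for the value, derivative and mode. In convex regression they also allow unknown even $\gamma$ for the value and derivative, by taking worst-case critical values. Both methods use simulated critical values, while \eqref{eq:main} needs none, for any $\gamma>1$.

The proof rests on two properties of refitting. On an interval where the current log-density is linear, all earlier fits contribute to the discrepancy from the empirical distribution with the same sign. This controls the drift over infinite time. Also, in the limit, a change in the observed data can be absorbed by a change in the future noise of no greater energy. The probit of every posterior probability is then a $1$-Lipschitz function of the data, and Gaussian isoperimetry applies.

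Section~\ref{sec:main} recalls the algorithm, constructs the limiting flow, proves convergence to it and derives the coverage results. Section~\ref{sec:ill} applies them to the examples and the stopping rule of \cite{CW}. Section~\ref{sec:disc} discusses what remains open.

\section{The martingale posterior distribution}\label{sec:main}

For distinct points $X_{1:n}$, let $F_n$ be the empirical distribution function. Let $\hf_n=\exp\hp_n$ be the log-concave NPMLE, with distribution function $\hF_n$, and put
\[
D_n(x)=\int_{-\infty}^x(F_n-\hF_n).
\]
We use the following facts from Theorems 2.1, 2.2 and 2.4 and Corollary 2.5 of \cite{DR}.

\begin{theorem}[D\"umbgen and Rufibach]\label{thm:DR}
The function $\hp_n$ is piecewise linear on the range of $X_{1:n}$ and is $-\infty$ elsewhere. We have $D_n\ge0$. At each knot of $\hp_n$, including the two endpoints, $D_n=0$ and $|F_n-\hF_n|\le1/n$. If $\psi$ is continuous and concave on the range, then $\int\psi\,dF_n\le\int\psi\,d\hF_n$, with equality if $\psi$ is affine or $\psi=\hp_n$.
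\end{theorem}

\subsection{Algorithm}

The data $X_{1:N}$ are independent with log-concave density $f_0$ and distribution function $F_0$. For $n\ge N$, draw $X_{n+1}$ from $\hf_n$ and compute $\hf_{n+1}$. Let $\hf_\infty$ be the limit of $\hf_n$ in the Hellinger distance $d_H$. If there is no limit, put $\hf_\infty=\hf_N$; Lemma~\ref{lem:hell} shows that this convention is asymptotically immaterial. The posterior $\Pi_N$ is the law of $\hf_\infty$ given $X_{1:N}$.

The conditional density of $X_i$ given the past is $p_i=f_0$ for $i\le N$, and $p_i=\hf_{i-1}$ for $i>N$. Define the martingale
\[
M_n(x)=\sum_{i\le n}\Big\{1(X_i\le x)-\int_{-\infty}^xp_i\Big\}.
\]
For $n\ge N$,
\begin{align}
nD_n'&=M_n+\sum_{i=N}^{n-1}(\hF_i-F_0)-n(\hF_n-F_0),\label{eq:d1}\\
\hF_n-F_0&=\frac{M_n}n+\sum_{i=N}^{n-1}\frac{M_i}{i(i+1)}-D_n'-\sum_{i=N}^{n-1}\frac{D_i'}{i+1}.\label{eq:d2}
\end{align}
The first identity is the definition of $M_n$. For the second, note that $V_n=n^{-1}\sum_{i=N}^{n-1}(\hF_i-F_0)$ satisfies $V_{n+1}-V_n=(M_n/n-D_n')/(n+1)$ by \eqref{eq:d1}.

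\subsection{Theory: the limiting flow}

Write $q(x)=-|x|^\gamma$ and $\jb x=(1+x^2)^{1/2}$. Fix $\beta\in(1/2,2/3)$ so close to $1/2$ that
\[
\delta=1-\beta-(1+\beta)\nu>0,\qquad\text{where}\quad\nu=\max\{\beta/3,\ \beta/(\gamma+1-\beta)\}.
\]
This is possible because $\nu<1/3$ at $\beta=1/2$. Primes denote distributional derivatives in space, and the positive constants $c,C$ may change from line to line. A \emph{smooth average} at scale $\ell$ about $x$ is an integral against $\ell^{-1}\psi((\cdot-x)/\ell)$, for a fixed $\psi\in C_c^\infty$.

We often use an elementary property of a concave function $g$. If $|g|\le H$ at three points whose mutual distances are of order $\ell$, then $g\ge-H$ between them. Extrapolating chords also gives $g\le CH$ within distance of order $\ell$. By the intermediate value theorem, bounds on smooth averages of $g$ therefore give pointwise bounds, and hence local Lipschitz bounds.

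The first lemma is a sign property of the type used for Marshall's inequality under convexity \cite{DRW}.

\begin{lemma}[A kernel with a sign]\label{lem:K}
Let $f$ be positive and continuous on $[a,b]$, with $\max f/\min f\le C$, and let $\ell=b-a$. For $x\in(a,b)$, let $K_x$ be $(x-\cdot)_+$ minus its projection onto the affine functions in $L^2([a,b],f)$. Then $|K_x|\le C\ell$, $|K_x'|\le C$, and $\int_a^bK_x\psi f\le0$ for every integrable concave $\psi$. If $f=1$ and $x$ is the midpoint, then
\begin{equation}\label{eq:curv}
\int_a^bK_xq\le-c\ell^4\rho^{\gamma-2},\qquad\rho=|a|\vee|b|.
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow by scaling. The function $K_x$ is convex, nonzero and orthogonal to affine functions, so its signs are $+,-,+$. Subtract from $\psi$ the affine function agreeing with it at the two zeros of $K_x$. The difference has signs $-,+,-$. This proves the inequality, which is strict unless $\psi$ is affine.

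For \eqref{eq:curv}, write $\int K_xq=\int Gq''$, where $G(y)=\int K_x(u)(u-y)_+\,du$. Then $G(y)=\ell^3G_0((y-a)/\ell)$ for a fixed continuous $G_0$, which is positive on $(0,1)$ by the first part. By symmetry assume $\rho=b$. On $[b-\ell/4,b-\ell/8]$ we have $\rho/2\le y\le\rho$, so $q''(y)\le-c\rho^{\gamma-2}$.
\end{proof}

\begin{definition}[Fit]
Let $y$ be the derivative of a locally bounded function $Y$ on an open interval. A fit to $y$ is a pair $(g,E)$, with $g$ finite and concave and $E$ continuous, such that
\[
E''=y-g,\qquad E\ge0,\qquad E=0\ \text{at the knots of }g.
\]
The knots of $g$ are the points in the support of $g''$. We call $y$ admissible if, for some $t\ge1$ and $R<\infty$,
\begin{equation}\label{eq:adm}
ty=Z'+q+G,
\end{equation}
where $Z$ is continuous, $|Z(x)|\le R(t\jb x)^\beta$, and $G$ is concave with polynomial growth.
\end{definition}

The conditions on a fit are those defining the invelope in \cite{GJW}. If $Y$ is continuous, then $E\in C^1$ and $E'=0$ at the knots. If $y\in L^2(-k,k)$, the optimality conditions show that its projection $g$ onto the closed cone of concave functions gives a fit, with $E(x)=\int_{-k}^x(x-u)(y-g)(u)\,du$. In that case $E=E'=0$ at $\pm k$, and we count these points as knots.

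Fits have a \emph{closure property}. Suppose that $(g_k,E_k)$ are locally uniformly bounded fits to $Y_k'$ on intervals exhausting $\R$, and that $Y_k\to Y$ locally uniformly. Then $g_k$ and $E_k$ are locally uniformly Lipschitz, so a subsequence converges locally uniformly. The limit $(g,E)$ is a fit to $Y'$. Indeed, if $E(x)>0$, then all late $g_k$ are affine on a fixed neighbourhood of $x$, and so is $g$.

\begin{lemma}[Bounds for one fit]\label{lem:fit}
An admissible $y$ has a fit on $\R$, and every fit has polynomial growth. If $g$ is affine on an interval of length $\ell$ containing $x$, then $\ell\le Ct^\nu\jb x^{2/3}$. Moreover,
\begin{equation}\label{eq:E}
E(x)\le Ct^{-\delta}\jb x^{4/3}.
\end{equation}
Here $C$ depends on $R$ but not on $t$ or $G$. Both bounds also hold for the projection of a $y\in L^2(-k,k)$ of the form \eqref{eq:adm}, with $G\in L^2(-k,k)$ concave.
\end{lemma}

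\begin{proof}
The function $g$ cannot be affine on a half-line. If it were, integrating twice would give $tE(x)\le-c|x|^{\gamma+2}+O(|x|^3)$ there, contradicting $E\ge0$.

Let $x$ lie between consecutive knots $a<b$. Since $E=E'=0$ at $a$ and $b$, we have $E(x)=\int K_xE''$, with $f=1$ in Lemma~\ref{lem:K}. The term $g$ contributes zero to this integral, and $G$ contributes at most zero. Integrating the term $Z'$ by parts gives
\begin{equation}\label{eq:piece}
0\le tE(x)\le C\ell(t\jb\rho)^\beta+\int_a^bK_xq\le C\ell(t\jb\rho)^\beta.
\end{equation}
To bound $\ell$ we may assume $\ell\ge1$. Applying \eqref{eq:piece} at the midpoint, with \eqref{eq:curv}, gives $\ell^3\le Ct^\beta\rho^{\beta+2-\gamma}$. If $\ell\ge|x|$, then $\ell/2\le\rho\le2\ell$, so $\ell\le Ct^\nu$. Otherwise $1\le\rho\le2|x|$, so $\ell^3\le Ct^\beta x^2$. This proves the length bound, and substituting it in \eqref{eq:piece} gives \eqref{eq:E}.

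The smooth averages of $g=y-E''$ now grow polynomially, and so does $g$. For existence, mollify $Z$, project on $(-k,k)$, and let $k\to\infty$ while removing the mollification. The bounds just proved allow us to apply the closure property.
\end{proof}

Projection in a Hilbert space is a contraction. The next lemma extends this to fits on the line, which are not square integrable. Put $w(x)=\exp(-\eta\jb x^{1/3})$ and $\|h\|_w^2=\int h^2w$.

\begin{lemma}[Contraction]\label{lem:contr}
Let $(g,E)$ and $(\tilde g,\tilde E)$ be fits on $\R$ to $y$ and $y+h$, of polynomial growth. Suppose that, for every $x$, neither $g$ nor $\tilde g$ is affine on an interval containing $x$ of length greater than $\Lambda\jb x^{2/3}$. Then
\[
\|\tilde g-g\|_w\le(1+C\eta)\|h\|_w\qquad(0<\eta\le\eta_0),
\]
where $C$ and $\eta_0$ depend only on $\Lambda$. In particular, the fit to an admissible $y$ is unique, and $\|\tilde g-g\|_2\le\|h\|_2$ whenever $y$ is admissible and $h\in L^2(\R)$.
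\end{lemma}

\begin{proof}
Assume $\|h\|_w<\infty$. Put $d=\tilde g-g$ and $e=\tilde E-E$, so that $e''=h-d$. Partition $\R$ at the points $\Lambda'j^3$, $j\in\mathbb Z$. If $\Lambda'$ is large in terms of $\Lambda$, both outer thirds of every cell $I$ contain knots of $g$ and of $\tilde g$. We have $e\ge0$ at knots of $g$ and $e\le0$ at knots of $\tilde g$. Thus $e$ has two zeros in $I$, and $e'$ has one. Consequently
\[
\|e'\|_{L^2(I)}\le|I|\,\|e''\|_{L^2(I)},\qquad\|e\|_{L^2(I)}\le|I|^2\|e''\|_{L^2(I)}.
\]
For $\eta\le1$, the weight $w$ varies by a bounded factor on $I$, with $|w'|\le C\eta w/|I|$ and $|w''|\le C\eta w/|I|^2$.

The measure $ed''=-\tilde Eg''-E\tilde g''$ is nonnegative. Integrating by parts therefore gives
\[
0\le\int(we)''d\le\int w(h-d)d+C\eta\|h-d\|_w\|d\|_w.
\]
To justify this, cut $w$ off smoothly on $m\le|x|\le2m$. The extra terms are bounded by the tails of $C\|e''\|_w\|d\|_w$ and vanish as $m\to\infty$. Rearranging proves the weighted inequality. If $y$ is admissible and $h\in L^2$, then $y+h$ is admissible because $|\int_0^xh|\le\|h\|_2|x|^{1/2}$. Apply Lemma~\ref{lem:fit} and let $\eta\downarrow0$.
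\end{proof}

Let $\mathcal B$ be the space of continuous functions $B_t(x)$ on $[1,\infty)\times\R$ with $B_t(0)=0$ and $B_t(x)/(t\jb x)^\beta\to0$ as $t+|x|\to\infty$. With the norm $\|B\|=\sup|B_t(x)|/(t\jb x)^\beta$, it is a separable Banach space. The continuous version of \eqref{eq:d1} is as follows.

\begin{definition}[Flow]
A flow driven by $B\in\mathcal B$ is a jointly measurable family $(g_t,E_t)_{t\ge1}$, of polynomial growth in $x$ locally uniformly in $t$, such that
\begin{equation}\label{eq:flow}
(g_t,E_t)\ \text{is a fit to}\quad y_t=\frac1t\Big(B_t'+q+\int_1^tg_v\,dv\Big).
\end{equation}
\end{definition}

\begin{theorem}[The flow and its limit]\label{thm:flow}
Each $B\in\mathcal B$ drives exactly one flow, with the following properties.
\begin{enumerate}
\item[(a)] With constants depending only on a bound for $\|B\|$, we have $|g_t(x)|\le C\jb x^{\gamma+1}$, and affine pieces of $g_t$ containing $x$ have length at most $C\jb x^{2/3}$. There is a concave $g_\infty$, tending to $-\infty$ at $\pm\infty$, with
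\[
\sup_{|x|\le L}|g_t(x)-g_\infty(x)|\le C_Lt^{-\delta/3}.
\]
\item[(b)] Suppose that $(g^k_t,E^k_t)$ satisfy \eqref{eq:flow} on intervals exhausting $\R$, with $B$ replaced by locally bounded functions $B^k\to B$ locally uniformly. Suppose that $|g_t^k|+E_t^k$ is bounded by one polynomial in $|x|$ for all $k$ and $t$. Then $g^k_{t_k}\to g_t$ locally uniformly whenever $t_k\to t<\infty$.
\item[(c)] For $1\le t\le\infty$, the map $B\mapsto g_t$ is continuous for local uniform convergence, and $g_t$ depends only on $(B_v)_{v\le t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Bounds.} Consider any flow. Each $y_t$ is admissible, so $E_t$ obeys \eqref{eq:E}. Differentiating $t^{-1}(q+\int_1^tg_v\,dv)$ in $t$ and integrating back gives the analogue of \eqref{eq:d2}:
\begin{equation}\label{eq:solve}
g_t-q=\Big(\frac{B_t}t+\int_1^t\frac{B_v}{v^2}\,dv\Big)'-\Big(E_t+\int_1^t\frac{E_v}v\,dv\Big)''.
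\end{equation}
Hence smooth averages of $g_t-q$ about $x$ at scale $\ell\ge1$ are bounded, uniformly in $t$, by
\begin{equation}\label{eq:avg}
C(\rho^\beta\ell^{-1}+\rho^{4/3}\ell^{-2}),\qquad\rho=|x|+\ell.
\end{equation}
Taking $\ell=1$ gives the growth bound. If $g_t$ is affine on an interval of length $\ell\ge1$ containing $x$, test against the second derivative of a bump supported on that interval and positive inside it. As in \eqref{eq:curv}, this shows that \eqref{eq:avg} is at least $c\ell^2\rho^{\gamma-2}\ge c\ell^2/\rho$. So $\ell\le C\rho^{2/3}$, and therefore $\ell\le C\jb x^{2/3}$.

For $t'\ge t$ and $|x|\le L$, \eqref{eq:solve} bounds smooth averages of $g_{t'}-g_t$ at scale $\varepsilon\le1$ by $C_L\varepsilon^{-2}t^{-\delta}$. These functions are uniformly locally Lipschitz, so
\begin{equation}\label{eq:tail}
|g_{t'}(x)-g_t(x)|\le C_L(\varepsilon+\varepsilon^{-2}t^{-\delta}).
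\end{equation}
Taking $\varepsilon=t^{-\delta/3}$ gives the limit and the rate. Taking $\ell=|x|/2$ in \eqref{eq:avg} shows that $g_\infty\to-\infty$ at both ends. Thus (a) holds for every flow.

\emph{Uniqueness.} Let $g^\circ$ be another family obeying such growth and length bounds, and satisfying \eqref{eq:flow} with $q+h$ in place of $q$. For small $\eta$, Lemma~\ref{lem:contr} gives
\[
t\|g_t^\circ-g_t\|_w\le2\|h\|_w+2\int_1^t\|g_v^\circ-g_v\|_w\,dv.
\]
By Gronwall's inequality,
\begin{equation}\label{eq:gron}
\|g_t^\circ-g_t\|_w\le2t\|h\|_w.
\end{equation}
The case $h=0$ gives uniqueness and dependence on the past only.

\emph{Approximation.} In (b), the functions $\int_1^tg_v^k\,dv$ are locally uniformly Lipschitz in $(t,x)$. Along a subsequence they converge to some $G_t$, concave with polynomial growth. By closure and uniqueness of fits, $(g^k_{t_k},E^k_{t_k})$ converges along this subsequence to the fit to $t^{-1}(B_t'+q+G_t)$ whenever $t_k\to t$. Dominated convergence shows that these fits form a flow. Since there is at most one flow, the full sequence converges.

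\emph{Existence and continuity.} Mollify $B$ in $x$ to obtain $B^k\to B$. Projection onto the concave cone of $L^2(-k,k)$ is $1$-Lipschitz, so Picard iteration solves \eqref{eq:flow} on $(-k,k)$. These solutions satisfy \eqref{eq:E} and \eqref{eq:solve}, and hence the growth bound on $(-k/2,k/2)$. The approximation step then produces a flow. Continuity in $B$ follows from (b) and the uniform rate in (a).
\end{proof}

From now on $B$ is usually a Brownian sheet, two-sided in $x$. Since $\beta>1/2$, it is a Gaussian element of $\mathcal B$. We write $B_t=B_1+W_t$. The independent parts $B_1$ and $W$ represent the observed data and the resampling noise.

\subsection{Theory: convergence of the posterior}

We first need a crude global bound that holds over all refits. It uses three published results.
\begin{itemize}
\item If log-concave densities converge weakly to a density $f$, then $f$ has a log-concave version and the convergence holds almost everywhere \cite[Proposition 2]{CS}. By concavity it is uniform on compact subsets of the interior of $\{f>0\}$.
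\item The log-concave densities bounded by $H$, and at least $1/H$ on a fixed interval, have Hellinger bracketing entropy $O(\varepsilon^{-1/2})$. Also $d_H(\hf_N,f_0)=O_P(N^{-2/5})$ \cite[Theorems 3.1 and 3.2]{DW1}.
\item The log-concave projections of nondegenerate laws $P,Q$ with finite means are within Hellinger distance $C\{d_W(P,Q)/\epsilon_P\}^{1/4}$. Here $d_W$ is the $1$-Wasserstein distance and $\epsilon_P$ is the mean absolute deviation of $P$ about its mean \cite[Theorem 2]{BS}.
\end{itemize}

\begin{lemma}[Global control]\label{lem:hell}
Fix $\lambda\in(1/3,1/2)$. There are events $\Omega_N$, with $P(\Omega_N)\to1$, on which
\[
d_H^2(p_i,\hf_n)\le C(i\vee N)^{\lambda-1}\qquad(n\ge N,\ 1\le i\le n).
\]
In particular, on $\Omega_N$ the sequence $\hf_n$ converges, and $\sum_{i\le n}d_H^2(p_i,\hf_n)\le Cn^\lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of log-concave densities within distance $2\varepsilon$ of $f_0$. For small $\varepsilon$, its members are uniformly bounded below on a fixed interval. By log-concavity they are then uniformly bounded above, so the entropy bound applies.

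Restrict to data with range at most $N^{1/2}$ and $d_H^2(\hf_N,f_0)\le N^{\lambda-1}$; this event has probability tending to one. Let $\tau$ be the first $n\ge N$ with $d_H(\hf_n,f_0)>\varepsilon$. All draws stay in the range of the data, so $d_W(F_n,F_{n+1})\le N^{-1/2}$. For $n<\tau$, Theorem~\ref{thm:DR} gives $\epsilon_{F_n}\ge\epsilon_{\hF_n}\ge c$. Hence $d_H(\hf_n,\hf_{n+1})\le CN^{-1/8}$, and $\hf_n\in\mathcal G$ for all $n\le\tau$ when $N$ is large.

Fix $m\ge N$ and condition on $X_{1:m}$, with $m<\tau$. For $n\ge m$, Theorem~\ref{thm:DR} gives $\int(\hp_n-\hp_m)\,dF_n\ge\KL(\hf_n\|\hf_m)$. The definition of $\hf_m$ gives $\int(\hp_n-\hp_m)\,dF_m\le0$. Therefore
\begin{equation}\label{eq:KL}
n\KL(\hf_n\|\hf_m)\le\sum_{i=m+1}^n\log\frac{\hf_n}{p_i}(X_i)+\sum_{i=m+1}^n\log\frac{p_i}{\hf_m}(X_i).
\end{equation}
Each member of $\mathcal G$ lies below one of $\exp(Cm^{1/3})$ functions $u$ with $\int u\le1+Cm^{-2/3}$. For each $u$, the product of $u(X_i)/\{p_i(X_i)\int u\}$ is a nonnegative supermartingale. By the maximal inequality and a union bound, the maximum of the first sum in \eqref{eq:KL} over $n\le(3m/2)\wedge\tau$ has expectation at most $Cm^{1/3}$.

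Let $S$ be the supremum of $\E\KL(\hf_\sigma\|\hf_m)$ over stopping times $m\le\sigma\le(3m/2)\wedge\tau$. It is finite, since $\hf_\sigma$ is uniformly bounded and $\hf_m$ is bounded below on their common support. At $n=\sigma$, the second sum in \eqref{eq:KL} has expectation
\[
\E\sum_{i=m+1}^\sigma\KL(\hf_{i-1}\|\hf_m)\le mS/2.
\]
Thus $mS\le Cm^{1/3}+mS/2$, and $S\le Cm^{-2/3}$. Since $d_H^2\le\KL$, stopping at the first crossing gives
\[
P\Big\{\max_{m\le n\le(3m/2)\wedge\tau}d_H^2(\hf_n,\hf_m)>m^{\lambda-1}\Big\}\le Cm^{1/3-\lambda}.
\]
Sum this over $m_0=N$, $m_{j+1}=\lfloor3m_j/2\rfloor$. Outside an event of probability $O(N^{1/3-\lambda})$, the triangle inequality gives the stated bound up to time $\tau$. That bound forces $\tau=\infty$ for large $N$.
\end{proof}

Fix a compact interval $J$ in the interior of $\{f_0>0\}$, containing $x_0$ in its interior when \eqref{eq:A} is assumed. On $\Omega_N$, the quantity $\sup_{n\ge N}\sup_J|\hp_n-\phi_0|$ is bounded by a deterministic null sequence.

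When estimating $M_n$, we replace $p_i$ by $f_0$ from the first index at which $d_H^2(p_i,f_0)>CN^{\lambda-1}$. This changes nothing on $\Omega_N$. It makes $p_i\to f_0$ in $L^1$ and uniformly on $J$, uniformly over $i$ and all outcomes.

Under \eqref{eq:A}, define the local scales by
\[
s=\kappa r^\gamma,\qquad Nf_0(x_0)rs^2=1.
\]
Thus $r\asymp N^{-1/(2\gamma+1)}$ and $s\asymp N^{-\gamma/(2\gamma+1)}$. With $n=\lfloor Nt\rfloor$, put
\[
B_t^N(u)=s\{M_n(x_0+ru)-M_n(x_0)\},\qquad
g_t^N(u)=\frac{\hp_n(x_0+ru)-\phi_0(x_0)-c_0ru}s.
\]
The second definition is also used for $t=n=\infty$.

\begin{lemma}[The noise]\label{lem:noise}
If $I\subset J$ is an interval and $m|I|\ge1$, then for every $n_0\ge0$,
\begin{equation}\label{eq:osc}
\Big\|\max_{n_0\le n\le n_0+m}\osc_I(M_n-M_{n_0})\Big\|_{L^4(P)}\le C(m|I|)^{1/2}.
\end{equation}
The variables $R_N=\sup\{|B_t^N(u)|/(t\jb u)^\beta:\ t\ge1,\ x_0+ru\in J\}$ are $O_P(1)$. For $k$ runs that are independent given the data, the processes $B^N$ converge jointly in law, locally uniformly, to $(B_1+W^j)_{j\le k}$. Here the $W^j$ are independent copies of $W$, independent of $B_1$.
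\end{lemma}

\begin{proof}
For an interval $I'\subset J$ with $m|I'|\ge1$, the inequalities of Doob and Rosenthal bound the $L^4$ norm of the maximal increment across $I'$ by $C(m|I'|)^{1/2}$. The maximum over the $2^j$ dyadic cells of $I$ therefore has norm at most $C2^{-j/4}(m|I|)^{1/2}$. Sum over $j$ until the cells have length between $1/m$ and $2/m$. Within such a cell, monotonicity of the counts bounds the oscillation by twice the absolute increment across the cell plus a constant. This proves \eqref{eq:osc}.

Summing \eqref{eq:osc} over dyadic ranges of $t$ and $\jb u$ bounds $R_N$, since $\beta>1/2$. Next cover a compact $(t,u)$-rectangle by $O(1/\varepsilon)$ strips of width $\varepsilon$, in either coordinate. By \eqref{eq:osc}, the oscillation across each strip has fourth moment $O(\varepsilon^2)$ for large $N$. This gives asymptotic equicontinuity.

Finally, list the data and then the draws of each run in one filtration. The increments of $B^N$ are at most $s\to0$. Their conditional covariances converge to those of the stated limit, because $p_i\to f_0$ uniformly on $J$ and $Nf_0(x_0)rs^2=1$. The martingale central limit theorem gives the finite-dimensional limits.
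\end{proof}

\begin{lemma}[One linear piece]\label{lem:piece}
On $\Omega_N$, let $a<b$ be consecutive knots of $\hp_n$ lying in $J$, where $n\ge N$. Put $\ell=b-a$ and $\Delta=\osc_{[a,b]}M_n+n^\lambda$. With $f=\hf_n$ in Lemma~\ref{lem:K}, for $x\in(a,b)$,
\begin{equation}\label{eq:dpiece}
0\le nD_n(x)\le N\int_a^bK_x\phi_0\hf_n+C\ell\Delta\le C\ell\Delta,
\qquad n|D_n'(x)|\le C\Delta.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Gamma=\sum_{i\le n}(\log p_i-\hp_n)$ is concave on $[a,b]$. On $J$,
\[
p_i-\hf_n=\hf_n(\log p_i-\hp_n)+O\big((p_i^{1/2}-\hf_n^{1/2})^2\big).
\]
Sum over $i$, and use Lemma~\ref{lem:hell} and $n|D_n'(a)|\le1$. This gives
\begin{equation}\label{eq:Gamma}
nD_n'(x)=\int_a^x\Gamma\hf_n+O(\Delta)\qquad(a\le x\le b).
\end{equation}
Since $D_n=0$ and $n|D_n'|\le1$ at both knots, integration by parts yields
\[
nD_n(x)=\int_{(a,b]}K_x\,d(nD_n')+O(\ell)=\int_a^bK_x\Gamma\hf_n+O(\ell\Delta).
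\]
By Lemma~\ref{lem:K}, the affine function $\hp_n$ contributes zero and every $\log p_i$ contributes at most zero. Keeping only the first $N$ terms proves the first assertion.

Now test the derivative of \eqref{eq:Gamma} against bumps in $[a,b]$ at scale comparable to $\ell$, and use $nD_n=O(\ell\Delta)$. These smooth averages of $\Gamma\hf_n$ are $O(\Delta/\ell)$. Thus $|\Gamma|\le C\Delta/\ell$ at three points separated by $c\ell$, and $\Gamma\le C\Delta/\ell$ on $[a,b]$ by concavity. Also $\int_a^b\Gamma\hf_n=O(\Delta)$, by \eqref{eq:Gamma} at $b$. Hence $\int_a^b|\Gamma|\hf_n=O(\Delta)$, and \eqref{eq:Gamma} gives the second assertion.
\end{proof}

\begin{theorem}[Local limit of the posterior]\label{thm:limit}
Assume \eqref{eq:A}. Let $t_N\in[1,\infty]$ tend to $T\in[1,\infty]$. For any $k$ runs that are independent given the data, the functions $g^N_{t_N}$ converge jointly in law, uniformly on compact sets, to
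\[
\big(g_T(B_1+W^1),\ldots,g_T(B_1+W^k)\big).
\]
In particular, on each compact interval the posterior law of $g_\infty^N$ converges in distribution, as a random probability measure, to the law of $g_\infty(B)$ given $B_1$.
\end{theorem}

\begin{proof}
Choose $\lambda\in(1/3,\gamma/(2\gamma+1))$, so that $sN^\lambda\to0$. Work first on $\Omega_N\cap\{R_N\le R\}$, allowing constants to depend on $R$. With $n=\lfloor Nt\rfloor$, define
\[
E_t^N(u)=\frac{sn}{rt}D_n(x_0+ru),\qquad
\omega_t(u)=\frac{(\hf_n-f_0)(x_0+ru)}{f_0(x_0)s}.
\]

\emph{The discrepancy.} Let $|u|\le2\log N$, and let $[a,b]$ be an interval between consecutive knots that contains $x_0+ru$. Its length $\ell=r\rho$ tends to zero uniformly in $n$ and $u$. Otherwise uniform convergence on $J$ would make $\phi_0$ affine on one side of $x_0$, contrary to \eqref{eq:A}. So Lemma~\ref{lem:piece} applies, and
\[
s\Delta\le Ct^\beta(\jb u+\rho)^\beta.
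\]
Suppose $\rho\ge\jb u$. Then $[a,b]$ lies within $2\ell$ of $x_0$. On it, $\hf_n=f_0(x_0)+o(1)$, and $\phi_0$ is an affine function plus $\kappa q(\cdot-x_0)+o(\ell^\gamma)$. The kernel $K_x$ annihilates the affine part and differs from the unweighted kernel by $o(\ell)$. At the midpoint, \eqref{eq:curv} therefore gives $\int K_x\phi_0\hf_n\le-c\ell^{\gamma+2}$.

By \eqref{eq:dpiece}, $N\ell^{\gamma+1}\le C\Delta$. Since $sNr^{\gamma+1}$ is constant, this says $\rho^{\gamma+1}\le C(t\rho)^\beta$. In all cases, then, $\rho\le Ct^\nu\jb u$. Using \eqref{eq:dpiece} again,
\begin{equation}\label{eq:EN}
E_t^N(u)\le Ct^{-\delta}\jb u^2\qquad(t\ge1,\ |u|\le2\log N).
\end{equation}

\emph{The log-density.} Define $q_N$ as $g_t^N$, but with $\phi_0$ in place of $\hp_n$. Then $q_N\to q$ locally uniformly, $2q\le q_N\le0$ on $|u|\le2\log N$ for large $N$, and
\[
\omega_t(u)=e^{c_0ru}\big\{e^{sg_t^N(u)}-e^{sq_N(u)}\big\}/s.
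\]
After rescaling, the derivative of \eqref{eq:d2} expresses $\omega_t$ as the right side of \eqref{eq:solve}, with $B^N$, $E^N$ and Riemann sums in place of $B$, $E$ and integrals. By \eqref{eq:EN} and $R_N\le R$, smooth averages of $e^{-c_0ru}\omega_t$ at unit scale are $O(\jb u^2)$, uniformly in $t$. Those of $(e^{sg_t^N}-1)/s$ are therefore $O(\jb u^{\gamma+1})$. Since $s(\log N)^{\gamma+1}\to0$, the intermediate value theorem and concavity give
\[
|g_t^N(u)|\le C\jb u^{\gamma+1}\qquad(t\ge1,\ |u|\le\log N).
\]
It follows that $\omega_t=g_t^N-q+o(1)$, uniformly in $t\ge1$ and locally uniformly in $u$. The argument for \eqref{eq:tail}, now applied to \eqref{eq:d2}, gives
\begin{equation}\label{eq:tailN}
\sup_{t\le t'\le\infty}\ \sup_{|u|\le L}|g_{t'}^N(u)-g_t^N(u)|\le C_Lt^{-\delta/3}+o(1).
\end{equation}

\emph{The limit.} At $t=n/N$, the derivative of \eqref{eq:d1} reads
\[
t(E_t^N)''=(B_t^N)'+\int_1^t\omega_v\,dv-t\omega_t.
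\]
Substitute $\omega_t=g_t^N-q+o(1)$ and use Theorem~\ref{thm:DR}. Then $(g_t^N,E_t^N)$ satisfies \eqref{eq:flow} on $|u|<\log N$, for all $t\ge1$, with a driving function that differs from $B^N$ by $o(1)$ locally uniformly.

By Lemma~\ref{lem:noise} and an almost sure representation, we may assume that $B^N$ converges locally uniformly in each run. Along those $N$ for which $\Omega_N\cap\{R_N\le R\}$ occurs, Theorem~\ref{thm:flow}(b) gives convergence at finite times, and \eqref{eq:tailN} extends it to $T=\infty$. Letting $R\to\infty$ gives convergence in probability on this space, and hence the joint convergence in law. For the last assertion, $k=1$ gives tightness of the random measures, and general $k$ identifies all moments of their limit.
\end{proof}

The same estimates show that the drift is negligible for the distribution function.

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
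Let $\phi_0$ be strictly concave on $J$, and let $I$ be a compact interval in the interior of $J$. The posterior law of $\sqrt N(\hF_\infty-F_N)$ converges weakly in $\ell^\infty(I)$, in probability, to that of the $F_0$-Brownian bridge.
\end{theorem}

\begin{proof}
By strict concavity and uniform convergence, on $\Omega_N$ every affine piece of every $\hp_n$, $n\ge N$, that meets $I$ has length at most some deterministic $\varepsilon_N\to0$. We may take $\varepsilon_N\ge1/N$. By \eqref{eq:osc}, the largest oscillation of $M_n$ over subintervals of $J$ of length $\varepsilon\ge1/n$ has expectation at most $Cn^{1/2}\varepsilon^{1/4}$. Lemma~\ref{lem:piece} then gives
\[
\E\Big[1_{\Omega_N}\sup_I|D_n'|\Big]\le C(\varepsilon_N^{1/4}n^{-1/2}+n^{\lambda-1}).
\]
Letting $n\to\infty$ in \eqref{eq:d2}, we obtain, uniformly on $I$,
\[
\hF_\infty-F_N=\sum_{i\ge N}\frac{M_i-M_N}{i(i+1)}+o_P(N^{-1/2})
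=\sum_{i>N}\frac{M_i-M_{i-1}}i+o_P(N^{-1/2}).
\]
The oscillation bound holds for $M_i-M_N$ conditionally on the data, so the first series, multiplied by $\sqrt N$, is conditionally asymptotically equicontinuous. In the second series, $N\sum_{i>N}i^{-2}\to1$ and $p_i\to f_0$ in $L^1$ uniformly. The martingale central limit theorem, applied conditionally, gives a Gaussian limit with covariance $F_0(x\wedge y)-F_0(x)F_0(y)$.
\end{proof}

By Donsker's theorem, credible intervals for $F_0(x)$, $x\in I$, and supremum-norm credible bands on $I$ centred at $F_N$, thus have asymptotically exact coverage.

\subsection{Theory: coverage}

Let $\Phi$ be the standard normal distribution function. We use the following classical facts; see \cite[Chapter 4]{Led}. Part (b) is the isoperimetric inequality of Borell and of Sudakov and Tsirelson.

\begin{theorem}[Gaussian measures]\label{thm:gauss}
Let $X$ be a centred Gaussian element of a separable Banach space, with Cameron--Martin norm $|\cdot|$ and Cameron--Martin unit ball $\mathcal K$.
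\begin{enumerate}
\item[(a)] The set $\mathcal K$ is compact. The law of $X+h$ tends to that of $X$ in total variation as $|h|\to0$.
\item[(b)] If $S,S'$ are Borel, $P(X\in S)\ge1/2$, $a\ge0$ and $S+a\mathcal K\subset S'$, then $P(X\in S')\ge\Phi(a)$.
\item[(c)] As $\sigma\downarrow0$, the quantity $2\sigma^2\log P(\sigma X\in S)$ has lower limit at least $-\inf_S|h|^2$ for open $S$, and upper limit at most $-\inf_S|h|^2$ for closed $S$.
\end{enumerate}
\end{theorem}

We regard $B_1$ as an element of the subspace $\mathcal B_1\subset\mathcal B$ of paths constant in time. Its Cameron--Martin space consists of the functions $z_h(x)=\int_0^xh$, with norm $\|h\|_2$. That of $W$ consists of the paths $t\mapsto\int_1^tz_{u_v}\,dv$, with squared norm $\int_1^\infty\|u_v\|_2^2\,dv$.

For $z\in\mathcal B_1$, let $Q_z$ be the law of $g_\infty(z+W)$. This is the limiting posterior when the data are $z$. Consider four open sets of concave functions:
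\[
A_0^-=\{g(0)<0\},\quad A_0^+=\{g(0)>0\},\quad A_1^-=\{g'(0-)<0\},\quad A_1^+=\{g'(0+)>0\}.
\]
Put $U_j=Q_{B_1}(A_j^-)$ for $j=0,1$. These will be the limiting posterior ranks of the true parameters. Their laws depend only on $\gamma$.

\begin{lemma}[No ties]\label{lem:ties}
For each $T\in[1,\infty]$, almost surely $g_T(0)\ne0$ and $0$ does not maximize $g_T$. Hence $Q_{B_1}(A_j^+)=1-U_j$ almost surely.
\end{lemma}

\begin{proof}
Let $\varepsilon\downarrow0$. For the first claim take $a=0$ and $k(x)=\varepsilon$. For the second take $a=\varepsilon$ and $k(x)=\varepsilon x$. Define
\[
h=q(\cdot-a)-q+k,\qquad \bar B_t=B_t(\cdot-a)-B_t(-a),\qquad g_t^\circ=g_t(\cdot-a)+k.
\]
Then $\bar B$ is a Brownian sheet and $|h|\le C\varepsilon\jb x^\gamma$. Fitting commutes with translations and with adding affine functions. So $g^\circ$ satisfies \eqref{eq:flow} with $\bar B$ and $q+h$ in place of $B$ and $q$.

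Let $L=\varepsilon^{-1/(2\gamma+1)}$ and $h_L=h1_{[-L,L]}$, so that $\|h_L\|_2^2\le C\varepsilon$. Put $B^\varepsilon=\bar B+z_{h_L}$, with flow $g^\varepsilon$. Then $B^\varepsilon\to B$ in $\mathcal B$, and the law of $B^\varepsilon$ converges to that of $B$ in total variation. For each fixed path $B$, \eqref{eq:gron} gives
\[
\|g_t^\varepsilon-g_t^\circ\|_w\le2t\|h-h_L\|_w\le Ct\exp(-cL^{1/3}).
\]
Take $t=T\wedge\exp(L^{1/4})$. The local Lipschitz bounds and the rate in Theorem~\ref{thm:flow}(a) yield
\[
\sup_{|x|\le1}|g_T^\varepsilon(x)-g_T^\circ(x)|=o(\varepsilon^2).
\]
In the first case, $g_T(0)=0$ implies $g_T^\varepsilon(0)=\varepsilon+o(\varepsilon^2)\ne0$. In the second, if $0$ maximizes $g_T$, then $g_T^\varepsilon(\varepsilon)-g_T^\varepsilon(0)\ge\varepsilon^2+o(\varepsilon^2)>0$.

Let $S\subset\mathcal B$ be the closed set of paths having the tie in question. We have shown that $B\in S$ implies $B^\varepsilon\notin S$ for small $\varepsilon$. The same is true for $B\notin S$, because $S$ is closed. Thus $P(B\in S)=\lim P(B^\varepsilon\in S)=0$.
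\end{proof}

The next lemma is the source of the coverage inequality. Its proof is a coupling by change of measure, a technique used in \cite{ATW}. Inequalities of this form are known for diffusion semigroups \cite{BL}, and the last step is the comparison behind adaptive composition in Gaussian differential privacy \cite{DRS,ST}.

\begin{lemma}[Dependence on the data]\label{lem:lip}
For every Borel set $A$ of concave functions, every $z\in\mathcal B_1$ and every $h\in L^2(\R)$,
\[
Q_{z+z_h}(A)\le\Phi\big(\Phi^{-1}(Q_z(A))+\|h\|_2\big).
\]
\end{lemma}

\begin{proof}
Assume $a=\|h\|_2>0$. Let $g$ be the flow driven by $z+W$, and let $\tilde g_t$ be the fit to $y_t+h/t$. By Lemma~\ref{lem:contr}, $u_t=\tilde g_t-g_t$ satisfies
\[
\|u_t\|_2\le a/t,\qquad V:=\int_1^\infty\|u_t\|_2^2\,dt\le a^2.
\]
By closure and uniqueness of fits, $u_t(x)$ is continuous in $(t,x,W)$. It depends only on the past, so it is progressively measurable. Put $\tilde W_t=W_t-\int_1^tz_{u_v}\,dv$, which belongs to $\mathcal B$. Then
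\[
ty_t+h=(z+z_h+\tilde W_t)'+q+\int_1^t\tilde g_v\,dv.
\]
So $\tilde g$ is the flow driven by $z+z_h+\tilde W$. Moreover $\tilde g_\infty=g_\infty$, since $\|u_t\|_2\to0$.

Let $H=\int_1^\infty\!\int_\R u_t(x)\,W(dt,dx)$. By Girsanov's theorem, $\tilde W$ has the law of $W$ under the probability with density $e^{H-V/2}$. Hence
\[
Q_{z+z_h}(A)=\E\big[1(g_\infty\in A)e^{H-V/2}\big].
\]
Take an independent standard normal $\xi'$, and define $\xi$ by $a\xi=H+(a^2-V)^{1/2}\xi'$. For every real $p$,
\[
\E e^{pa\xi-p^2a^2/2}=\E e^{pH-p^2V/2}=1,
\]
so $\xi$ is standard normal. Also $Q_{z+z_h}(A)=\E[1(g_\infty\in A)e^{a\xi-a^2/2}]$. Among events of probability $Q_z(A)$, this expectation is largest for an upper tail event of $\xi$. Evaluating it there gives the claim.
\end{proof}

In the tails we can do better. The reason is that the posterior need not undo all the error in the data to bring a single local functional back past its true value.

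\begin{lemma}[Tails of the rank]\label{lem:tails}
There are $\zeta,\varepsilon_0>0$, depending only on $\gamma$, such that for $j=0,1$ and $0<\varepsilon\le\varepsilon_0$,
\[
P(U_j\le\varepsilon)\le\varepsilon^{1+\zeta},\qquad P(U_j\ge1-\varepsilon)\le\varepsilon^{1+\zeta}.
\]
\end{lemma}

\begin{proof}
Let $A$ be one of the four sets $A_j^\pm$. By Lemma~\ref{lem:ties} it suffices to bound the lower tail of $Q_{B_1}(A)$.

We first show that for each $h$ with $\|h\|_2\le1$ there is a path $W^h$, of Cameron--Martin norm less than one, with $g_\infty(z_h+W^h)\in A$. Consider the functions $k\in C_c^\infty$ that are affine near $0$ and for which $k(0)$, or $k'(0)$, has the sign required by $A$. They are dense in $L^2$, so if $h\ne0$ we can choose one with $\int hk>0$. Multiplying $k$ by a small positive constant, we obtain $\|h-k\|_2<1$, also when $h=0$. We can further ensure that $q+k$ is concave, since $q''$ is continuous and negative away from $0$. Then $q+k\in A$.

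Let $g_t$ be the fit to
\[
q+k+(h-k)/t=t^{-1}\{h+q+(t-1)(q+k)\}.
\]
The function $q+k$ is its own fit. By Lemma~\ref{lem:contr}, $u_t=q+k-g_t$ has norm at most $\|h-k\|_2/t$. Put $W_t^h=\int_1^tz_{u_v}\,dv$. Its Cameron--Martin norm is at most $\|h-k\|_2<1$. The display shows that $g$ is the flow driven by $z_h+W^h$, and $g_\infty=q+k$, as required.

By Theorem~\ref{thm:flow}(c), there are open sets $S_h\ni z_h$ and $O_h\ni W^h$ such that $g_\infty(z+W)\in A$ for $z\in S_h$ and $W\in O_h$. Finitely many $S_h$ cover the compact set $\{z_h:\|h\|_2\le1\}$. Let $S$ be their union, and let $\vartheta<1$ exceed the squared norms of the corresponding $W^h$. By Theorem~\ref{thm:gauss}(c), for small $\sigma$,
\[
\inf_{z\in S}P\{g_\infty(z+\sigma W)\in A\}>e^{-\vartheta/(2\sigma^2)},\qquad
P(\sigma B_1\notin S)\le e^{-(1-o(1))/(2\sigma^2)}.
\]

Finally, $\rho^{-\gamma}g_t(\rho\,\cdot)$ is the flow driven by $\rho^{-\gamma-1}B_t(\rho\,\cdot)$ whenever $g$ is driven by $B$. The rescaled sheet has the law of $\sigma B$ with $\sigma=\rho^{-\gamma-1/2}$, and the rescaling preserves $A$. So, for every $\sigma>0$, $Q_{B_1}(A)$ has the law of $P\{g_\infty(\sigma B)\in A\mid B_1\}$. Taking $\varepsilon=e^{-\vartheta/(2\sigma^2)}$ gives $P\{Q_{B_1}(A)\le\varepsilon\}\le\varepsilon^{1/\vartheta-o(1)}$.
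\end{proof}

We can now prove the main theorem. The functional $\theta(f)$ is the \emph{value} $f(x_0)$, the \emph{derivative} $f'(x_0+)$, or, when $c_0=0$, the \emph{mode} of $f$, taken to be its smallest maximizer. The interval $I_N(\alpha)$ runs from the $\alpha/2$ to the $1-\alpha/2$ quantile of $\theta(\hf_\infty)$ under $\Pi_N$.

\begin{theorem}[Frequentist coverage]\label{thm:cover}
Let $f_0$ be log-concave and satisfy \eqref{eq:A} for some $\gamma>1$. Put $j=0$ for the value, and $j=1$ for the derivative or the mode. Then
\[
\Pi_N\{\theta(\hf_\infty)\le\theta(f_0)\}\longrightarrow U_j\quad\text{in law}.
\]
For all but countably many $\alpha$, the coverage of $I_N(\alpha)$ converges to $P(\alpha/2<U_j<1-\alpha/2)$. Moreover:
\begin{enumerate}
\item[(a)] For the derivative and the mode, and every $\alpha\in(0,1)$,
\[
\liminf_{N\to\infty}P\{\theta(f_0)\in I_N(\alpha)\}\ge1-\alpha.
\]
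Each of the two one-sided error probabilities has upper limit at most $\alpha/2$.
\item[(b)] There are $\alpha_0,\zeta>0$, depending only on $\gamma$, such that for all three functionals and every $\alpha\le\alpha_0$,
\[
\liminf_{N\to\infty}P\{\theta(f_0)\in I_N(\alpha)\}\ge1-\alpha^{1+\zeta}>1-\alpha.
\]
\item[(c)] There is a real number $m_\gamma$ such that, for every $\alpha\in(0,1)$, the interval between the posterior quantiles of the value of orders $\Phi(m_\gamma\pm\Phi^{-1}(1-\alpha/2))$ has asymptotic coverage at least $1-\alpha$.
\item[(d)] The length of $I_N(\alpha)$ is $O_P(N^{-\gamma/(2\gamma+1)})$ for the value, $O_P(N^{-(\gamma-1)/(2\gamma+1)})$ for the derivative, and $O_P(N^{-1/(2\gamma+1)})$ for the mode.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $g_\infty^N\to g\in A_j^\pm$ locally uniformly. Then $\theta(\hf_\infty)-\theta(f_0)$ eventually has the sign $\pm$. For the value and the mode this follows from the definition of $g_\infty^N$ and concavity. For the derivative, use
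\begin{equation}\label{eq:der}
\frac rs\{\hf_\infty'(x_0+)-f_0'(x_0)\}=\hf_\infty(x_0)\,(g_\infty^N)'(0+)+O(r),
\end{equation}
and the fact that the limit points of $(g_\infty^N)'(0+)$ lie in $[g'(0+),g'(0-)]$.

Write $U^N=\Pi_N\{\theta(\hf_\infty)\le\theta(f_0)\}$. Its $k$th moment is the probability that this inequality holds in each of $k$ conditionally independent runs. By Theorem~\ref{thm:limit} and Lemma~\ref{lem:ties}, the moment tends to $\E U_j^k$. Hence $U^N\to U_j$ in law. The same holds with strict inequality, so the posterior mass at $\theta(f_0)$ is $o_P(1)$. The limit of the coverage follows whenever $U_j$ has no atom at $\alpha/2$ or $1-\alpha/2$. For every $\alpha$, the two one-sided errors have upper limits at most $P(U_j\le\alpha/2)$ and $P(U_j\ge1-\alpha/2)$.

Part (b) now follows from Lemma~\ref{lem:tails}. That lemma also shows that $\Phi^{-1}(U_j)$ is almost surely finite. Let $m$ be a median of it. Applying Lemma~\ref{lem:lip} with $h$ and with $-h$ shows that $\Phi^{-1}(Q_z(A_j^-))$ changes by at most $\|h\|_2$ when $z$ is replaced by $z+z_h$. By Theorem~\ref{thm:gauss}(b) and continuity of $\Phi$,
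\begin{equation}\label{eq:iso}
P\{\Phi^{-1}(U_j)\ge m+a\}\le\Phi(-a),\qquad P\{\Phi^{-1}(U_j)\le m-a\}\le\Phi(-a)\qquad(a>0).
\end{equation}
For $j=0$, this gives (c) with $m_\gamma=m$.

The reflection $B_t(x)\mapsto-B_t(-x)$ preserves the laws of $B_1$ and $W$. Since $q$ is even, it replaces $g_\infty(x)$ by $g_\infty(-x)$, and so exchanges $A_1^-$ and $A_1^+$. By Lemma~\ref{lem:ties}, $U_1$ and $1-U_1$ have the same law. We may therefore take $m=0$ in \eqref{eq:iso} for $j=1$, which proves (a).

Finally, Theorem~\ref{thm:limit} and \eqref{eq:der} show that the error of a posterior draw is $O_P(s)$ for the value and $O_P(s/r)$ for the derivative. For the mode it is $O_P(r)$, by concavity and because $g_\infty\to-\infty$ at both ends. Markov's inequality transfers these bounds to the posterior quantiles, proving (d).
\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{Examples}

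The experiments in \cite{CW} include normal densities and the Gamma$(2,1)$ density. These have $\phi_0''<0$ throughout the interior of their supports, so \eqref{eq:A} holds everywhere there with $\gamma=2$. The pointwise credible intervals for the density have length $O_P(N^{-2/5})$, and their limiting coverage is the same at every point and for both families. The $95\%$ interval for the mode has length $O_P(N^{-1/5})$ and asymptotic coverage at least $95\%$. The skewness of the gamma density plays no role. Theorem~\ref{thm:bvm} applies on every compact interval inside the support.

Now take $f_0(x)\propto\exp(-|x|^\gamma)$. For the flat peak with $\gamma=4$, the interval for the mode has length $O_P(N^{-1/9})$. For the sharper peak with $\gamma=3/2$, where the curvature is infinite, it has length $O_P(N^{-1/4})$. The same algorithm and the same posterior quantiles give at least nominal asymptotic coverage in both cases.

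\subsection{Choice of the stopping time}

In practice the algorithm stops at a total sample size $M$. Theorem~\ref{thm:limit}, with $t_N=M/N$, shows that the ratio $M/N$ is what matters. If $M/N\to\infty$, however slowly, then Theorem~\ref{thm:cover} holds for $\hf_M$ with the same proof.

If instead $M/N\to1$, the limit is $g_1$, which is a function of the data $B_1$ alone. By Lemma~\ref{lem:ties} the limiting rank is then $0$ or $1$, and the coverage of every interval $I_N(\alpha)$ tends to zero. A fixed number of iterations, such as the $100$ or $1000$ used in \cite{CW}, should therefore be replaced by a number that grows faster than $N$.

\section{Summary and discussion}\label{sec:disc}

We have identified the local limit of the log-concave martingale posterior and used it to justify the resulting uncertainty quantification. Coverage is asymptotically exact for the distribution function. It is at least nominal at every level for the mode and the derivative, whatever the order of flatness. It is strictly above nominal at high levels for all three local functionals.

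Our result for the value of the density is weaker than for the other two. Reflection does not change the sign of the value, so we do not know the median $m_\gamma$, and the threshold $\alpha_0$ is not explicit. In particular, we have not proved that the unshifted $95\%$ interval for $f_0(x_0)$ is conservative. With $z=\Phi^{-1}(1-\alpha/2)>|m_\gamma|$, inequality \eqref{eq:iso} bounds its asymptotic coverage below by $\Phi(z-m_\gamma)+\Phi(z+m_\gamma)-1$. Any possible shortfall is thus of second order in a single constant, which for $\gamma=2$ is common to all densities.

The coverage statements are for a fixed $f_0$, and those for the density are pointwise in $x_0$. Log-linear stretches and kinks, as in the exponential and Laplace densities, fall outside \eqref{eq:A}. These cases, simultaneous bands for the density, and higher dimensions are not treated here.

\begin{thebibliography}{99}\small
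\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.
\bibitem{BRW} F. Balabdaoui, K. Rufibach and J. A. Wellner. Limit distribution theory for maximum likelihood estimation of a log-concave density. \emph{Ann. Statist.} 37, 2009.
\bibitem{BS} R. F. Barber and R. J. Samworth. Local continuity of log-concave projection, with applications to estimation under model misspecification. \emph{Bernoulli} 27, 2021. arXiv:2002.06117.
\bibitem{BW} N. Bariletto and S. G. Walker. Scalable posterior uncertainty for flexible density-based clustering. arXiv:2603.03188.
\bibitem{BaSh} D. Barzilai and O. Shamir. When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046.
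\bibitem{CG} M. Chakraborty and S. Ghosal. Coverage of credible intervals in nonparametric monotone regression. \emph{Ann. Statist.} 49, 2021.
\bibitem{CW} F. Cui and S. G. Walker. Martingale posterior distributions for log-concave density functions. arXiv:2401.14515.
\bibitem{CS} M. Cule and R. J. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{DHS} H. Deng, Q. Han and B. Sen. Inference for local parameters in convexity constrained models. arXiv:2006.10264.
\bibitem{DRS} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{DW1} C. R. Doss and J. A. Wellner. Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \emph{Ann. Statist.} 44, 2016.
\bibitem{DW2} C. R. Doss and J. A. Wellner. Inference for the mode of a log-concave density. \emph{Ann. Statist.} 47, 2019.
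\bibitem{DR} L. D\"umbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli} 15, 2009.
\bibitem{DRW} L. D\"umbgen, K. Rufibach and J. A. Wellner. Marshall's lemma for convex density estimation. \emph{IMS Lecture Notes Monogr. Ser.} 55, 2007.
\bibitem{FHW} E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. \emph{J. R. Stat. Soc. B} 85, 2023.
\bibitem{FY1} E. Fong and A. Yiu. Asymptotics for parametric martingale posteriors. arXiv:2410.17692.
\bibitem{FY2} E. Fong and A. Yiu. Bayesian quantile estimation and regression with martingale posteriors. arXiv:2406.03358.
\bibitem{FW} D. T. Frazier and H. Wang. Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.
\bibitem{GJW} P. Groeneboom, G. Jongbloed and J. A. Wellner. A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+t^4$. \emph{Ann. Statist.} 29, 2001.
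\bibitem{Led} M. Ledoux. Isoperimetry and Gaussian analysis. In \emph{Lecture Notes in Math.} 1648, Springer, 1996.
\bibitem{MRS} E. Mariucci, K. Ray and B. Szab\'o. A Bayesian nonparametric approach to log-concave density estimation. \emph{Bernoulli} 26, 2020.
\bibitem{SBW} B. Sen, M. Banerjee and M. Woodroofe. Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.} 38, 2010.
\bibitem{ST} A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.
\bibitem{WG} K. Wang and S. Ghosal. Bayesian inference for multivariate monotone densities. arXiv:2306.05202.
\end{thebibliography}
\end{document}
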